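# A Short Proof of the Optimal Convergence Rate of Randomized Stochastic Approximation under Corrected Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the mean-square rate $\mathcal O(n^{-(\gamma-1)/\gamma})$ in Granichin's theorem on randomized stochastic approximation of a $\gamma$-smooth strongly convex function, in noise that has bounded second moments and is independent of the randomization. One induction on the rms error handles both algorithms of the theorem and also yields the asymptotic constant. The theorem needs a correction. Either the projection sets must have diameters $o(n^{(\gamma-1)/(2\gamma)})$, or, with two observations and no projection, the two sampled functions must differ by at most a linearly growing amount. We prove it under either condition. Two examples show that the printed statement is false for both algorithms and that neither growth exponent can be raised.

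## 1. INTRODUCTION

Suppose that a function $f$ of one variable is to be minimized from noisy values $Y(\theta)=f(\theta)+v$. The procedure of J. Kiefer and J. Wolfowitz [1] moves against a difference quotient of these values, so a systematic error in $v$ can mislead it. Now draw a random sign $\Delta$ independently of $v$ and use the statistic $h^{-1}\Delta\,Y(\theta+h\Delta)$. Its mean is close to $f'(\theta)$ for small $h$, whatever the mean of $v$.

Statistics of this kind were studied by O.N. Granichin [2] and J.C. Spall [3]. B.T. Polyak and A.B. Tsybakov [4, 5] replaced the factor $\Delta$ by a kernel. For functions of smoothness $\gamma$ they obtained the mean-square rate $n^{-(\gamma-1)/\gamma}$ and showed it to be minimax optimal. Theorem 1 of Granichin [6] asserts this rate for a mean-risk functional in almost arbitrary noise, with one or two observations per step. That theorem is our subject.

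The proof in [6] splits the bias term by an inequality with a free parameter, absorbs a fourth power of the error, and invokes the lemma of K.L. Chung [7]. The second algorithm needs a separate estimate, and the free parameter must finally be optimized away. Later proofs treat narrower settings. A. Akhavan, M. Pontil, and Tsybakov [8] consider additive noise and two observations, and without projection they use an initial phase with different step sizes; see also [9]. The brief telescoping argument of H. Zhang et al. [10, Appendix D.5] bounds an average of the errors. It uses one particular step size and a given bound on the second moment of the gradient estimate.

The proof below works with the normalized rms error $z_n$ and arrives directly at
$$z_{n+1}\le\max\{z_n,L\}$$
for a constant $L$ and all large $n$. It needs no splitting parameter, fourth moment, or lemma on recurrences, and it treats the two algorithms together.

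Its ingredients are known. The bias estimate is that of [4]. Induction was used in place of Chung's lemma by A. Nemirovski et al. [11] for stochastic gradients and by M. Broadie, D. Cicek, and A. Zeevi [12] for the Kiefer–Wolfowitz procedure; see also [13]. Recurrences for $L^2$ distances with inexact gradients appear, for example, in [14]. What we add is to bound the observations through the current rms error and let the same induction control both.

This also reveals the growth conditions that the theorem requires. **We do not prove the theorem exactly as printed in [6], because it is false.** We prove the corrected statement for all the dimensions, kernels, and step sizes of [6], and a localized statement that needs no added growth condition.

The failure comes from quadratic growth of the observations. C.K. Lauand and S. Meyn [15] showed that such growth can destabilize the one-observation algorithm without projection. Our examples concern the two-observation algorithm and the projected one-observation algorithm. The first uses the rare-event argument of M. Hutzenthaler, A. Jentzen, and P.E. Kloeden [16].

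## 2. FORMULATION OF THE PROBLEM AND ASSUMPTIONS

At chosen points $x_n\in\mathbb R^r$ one observes
$$y_n=F(w_n,x_n)+v_n .$$
Here $v_n$ is noise, and the random vectors $w_n$ have a common distribution $\mathrm P_w$ with support $\mathbb W$. The aim is to estimate the minimizer $\theta^*$ of
$$f(x)=\int F(w,x)\,\mathrm P_w(dw).$$
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the Euclidean norm and scalar product, and $\|Z\|_2=(\mathrm E\|Z\|^2)^{1/2}$. The following assumptions are among those of [6].

**(A.1)** For some $\mu>0$ and all $x$, we have $(x-\theta^*,\nabla f(x))\ge\mu\|x-\theta^*\|^2$.

**(A.2)** The gradients $\nabla_xF(w,\cdot)$, $w\in\mathbb W$, have a common Lipschitz constant. The functions $F(\cdot,\theta^*)$ and $\nabla_xF(\cdot,\theta^*)$ are bounded on $\mathbb W$.

**(A.3)** The function $f$ belongs to $C^\ell$, and its Taylor polynomial $T_x$ of degree $\ell$ at $x$ satisfies
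$$|f(x')-T_x(x')|\le M\|x'-x\|^\gamma\quad\text{for all }x,x',$$
where $\gamma\ge2$ and $\ell<\gamma\le\ell+1$.

## 3. TRIAL PERTURBATION AND THE ALGORITHMS

The trial perturbations $\Delta_n$ are independent copies of a vector $\Delta\in\mathbb R^r$. Its components are independent and have a common distribution $\mathrm P_\Delta$ with bounded support. Let $K_0$ and $K_1$ be bounded functions such that
$$\int u^kK_0(u)\,\mathrm P_\Delta(du)=\mathbf 1_{\{k=1\}}\quad(0\le k\le\ell),\qquad \int u^kK_1(u)\,\mathrm P_\Delta(du)=\mathbf 1_{\{k=0\}}\quad(0\le k<\ell).\tag{1}$$
Define the vector kernel $\mathrm K$ and two constants by
$$\mathrm K^{(i)}(x)=K_0(x^{(i)})\prod_{j\ne i}K_1(x^{(j)}),\qquad \widehat K=\mathrm E\|\mathrm K(\Delta)\|^2,\qquad \overline K=\mathrm E\{\|\Delta\|^\gamma\|\mathrm K(\Delta)\|\}.$$
For instance [4], let $\mathrm P_\Delta$ be uniform on $[-\frac12,\frac12]$, with orthonormal Legendre polynomials $p_m$. Then (1) holds for the odd function $K_0=\sum_{m\le\ell}p_m'(0)p_m$ and the even function $K_1=\sum_{m<\ell}p_m(0)p_m$.

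Fix $\widehat\theta_0\in\mathbb R^r$ and $\alpha,\beta>0$, and put
$$s=\frac{\gamma-1}{2\gamma},\qquad a_n=\alpha n^{-1+\frac1{2\gamma}},\qquad h_n=\beta n^{-\frac1{2\gamma}}.$$
The algorithm with two observations is
$$\begin{gathered}x_{2n}=\widehat\theta_{n-1}+h_n\Delta_n,\qquad x_{2n-1}=\widehat\theta_{n-1}-h_n\Delta_n,\qquad Y_n=\tfrac12(y_{2n}-y_{2n-1}),\\ \widehat\theta_n=\widehat\theta_{n-1}-a_n\mathrm K(\Delta_n)Y_n .\end{gathered}\tag{2}$$
The algorithm with one observation is
$$x_n=\widehat\theta_{n-1}+h_n\Delta_n,\qquad Y_n=y_n,\qquad \widehat\theta_n=\mathcal P_{\Theta_n}\big(\widehat\theta_{n-1}-a_n\mathrm K(\Delta_n)Y_n\big).\tag{3}$$
Here $\mathcal P_{\Theta_n}$ is the projection on a given bounded closed convex set of diameter $d_n$, and $\theta^*\in\Theta_n$ for all large $n$. When there is no projection we put $d_n=1$, as in [6].

For (2), let $\xi_n=\frac12(v_{2n}-v_{2n-1})$ and $\overline w_n=(w_{2n},w_{2n-1})$. For (3), let $\xi_n=v_n$ and $\overline w_n=w_n$. The assumption on the noise is as follows.

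**(A.4)** We have $\sup_n\mathrm E\xi_n^2<\infty$. For every $n$, the vector $\Delta_n$, the vector $\overline w_n$, and the collection $(\xi_1,\dots,\xi_n,\overline w_1,\dots,\overline w_{n-1},\Delta_1,\dots,\Delta_{n-1})$ are mutually independent.

This spells out the independence hypothesis of [6] in the joint sense in which its proof uses it. The noise may be deterministic, have nonzero mean, or depend on the past.

## 4. CONVERGENCE RATE

**Theorem 1.** *Let* (1) *and* (A.1)–(A.4) *hold, and let $\alpha\beta>\frac{\gamma-1}{2\mu\gamma}$. Suppose that one of the following holds:*

(a) *the estimates come from algorithm* (3), *or from algorithm* (2) *with the same projection added, and $d_n=o(n^s)$;*

(b) *the estimates come from algorithm* (2), *and for some constant $B$, almost surely,*
$$|F(w_{2n},x)-F(w_{2n-1},x)|\le B(1+\|x\|)\quad\text{for all }n,x.\tag{4}$$

*Then*
$$\mathrm E\|\widehat\theta_n-\theta^*\|^2=\mathcal O\big(n^{-\frac{\gamma-1}{\gamma}}\big).\tag{5}$$

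The proofs of the theorem, the remarks, and the examples are in the Appendix.

Condition (4) is automatic if $F(w,x)=f(x)$ or if $w_{2n}=w_{2n-1}$. It also holds if $\nabla_xF(w,x)-\nabla f(x)$ is bounded, as for $F(w,x)=\|x-w\|^2$ with bounded $w$.

In place of (a) and (b), the statement in [6] asks only that $d_nn^{-1+1/(2\gamma)}\to0$. This means $d_n=o(n^{s+1/2})$ for (3) and is no restriction for (2). Its proof, however, treats a term of order $n^{-1-2s}\|\widehat\theta_{n-1}-\theta^*\|^4$ as $o(n^{-1})\|\widehat\theta_{n-1}-\theta^*\|^2$. That step needs the error to be $o(n^s)$, which is what (a) provides.

**Remark 1 (the constant).** Put $c=\alpha\beta\mu$ and $b=\alpha\beta^\gamma M\overline K$, so that the step-size condition reads $c>s$. Let $Y_n^*$ be $Y_n$ with the second argument of $F$ replaced by $\theta^*$, and let $V=\limsup_n\mathrm E(Y_n^*)^2$. Under the conditions of Theorem 1,
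$$\limsup_{n\to\infty}\,n^s\|\widehat\theta_n-\theta^*\|_2\le z_*:=\frac{b+\sqrt{b^2+2(c-s)\alpha^2\widehat KV}}{2(c-s)}.\tag{6}$$
If $M,V>0$, take $\alpha=1/(\mu\beta)$ and $\beta^{2\gamma}=\widehat KV/\big(\gamma(\gamma-1)M^2\overline K^2\big)$. Then $z_*=\gamma b$, that is,
$$z_*^2=\gamma^{\frac{1+\gamma}{\gamma}}(\gamma-1)^{\frac{1-\gamma}{\gamma}}\mu^{-2}(\widehat KV)^{\frac{\gamma-1}{\gamma}}(M\overline K)^{\frac2\gamma}.$$
This is the optimized constant of [6], with $V$ in place of the quantity $\chi(\nu_i+\sigma_i^2/i)$ used there to estimate it.

**Remark 2 (no growth condition).** Drop (a) and (b) and keep the other conditions. For any $D>0$, let $I_n$ be the indicator of the event $\max_{k\le n}\|\widehat\theta_k-\theta^*\|\le D$. Then both algorithms satisfy
$$\mathrm E\{I_n\|\widehat\theta_n-\theta^*\|^2\}=\mathcal O(n^{-2s}).$$

**Remark 3 (correlated noise).** Let $\mathcal F_n$ be the $\sigma$-algebra generated by $\widehat\theta_0,\dots,\widehat\theta_n$. The rate (5) persists if $\xi_n$ is removed from the collection in (A.4), provided that $\|\mathrm E\{\xi_n\mathrm K(\Delta_n)\mid\mathcal F_{n-1}\}\|\le Cn^{-1/2}$ with a nonrandom $C$.

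## 5. EXAMPLES

Both examples work for every $\gamma\ge2$ and satisfy all the hypotheses printed in [6]. In both, $f(x)=\|x\|^2/2$, $\theta^*=0$, and $\alpha=\beta=\mu=1$.

**Example 1.** Let $r=1$, $1<q\le2$, $v_n=0$, and
$$F(w,x)=\tfrac12x^2+w(1+x^2)^{q/2}.$$
Let the $w_n$ be independent symmetric signs, independent of the trial perturbations. For any kernel satisfying (1) and all sufficiently large $\widehat\theta_0$, algorithm (2) gives $\mathrm E\widehat\theta_n^{\,2}\to\infty$. Thus $\|x\|$ in (4) cannot be replaced by any higher power.

**Example 2.** Let $r=512$ and $F(w,x)=f(x)$, and use the Legendre kernels. Let $\Theta_n$ be the ball of radius $R(n+1)^s$ about the origin, where $R^2=32/\widehat K$. There is a deterministic noise sequence, nonzero at only one instant, for which algorithm (3) gives $\mathrm E\|\widehat\theta_n\|^2\to\infty$. Thus $o(n^s)$ in (a) cannot in general be replaced even by $\mathcal O(n^s)$. The dimension is chosen for easy arithmetic.

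## 6. CONCLUSIONS

Under either growth condition, the optimal rate follows from an estimate of the mean of one step, an estimate of its size, and an induction. The number of observations per step plays no part in the induction. In practice, expanding projection sets should grow more slowly than the reciprocal of the target rms error. Such a projection also protects the two-observation algorithm when the curvature of $F$ is random.

## APPENDIX

**Proof of Theorem 1.** Write
$$e=\widehat\theta_{n-1}-\theta^*,\qquad \mathrm K=\mathrm K(\Delta_n),\qquad u_n=\|\widehat\theta_n-\theta^*\|_2,\qquad z_n=n^su_{n-1}.$$
We must show that $z_n$ is bounded. The letter $C$ denotes nonrandom constants independent of $n$.

*Size of a step.* By (A.2), uniformly in $w\in\mathbb W$,
$$\|\nabla_xF(w,x)\|\le C(1+\|x-\theta^*\|),\qquad |F(w,x)|\le C(1+\|x-\theta^*\|^2).$$
It follows that
$$|Y_n-\xi_n|\le C(1+d_{n-1}\|e\|).\tag{7}$$
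In case (a), this holds for large $n$ by the bound on $F$ and $\|e\|\le d_{n-1}$. In case (b), it holds for all $n$: moving both observation points to $\widehat\theta_{n-1}$ costs at most $C(1+\|e\|)$, and then (4) applies.

Every $u_n$ is finite, by boundedness of $\Theta_n$ in case (a) and by (7) and induction in case (b). Since $\mathrm K$ is bounded, (7) and the triangle inequality in $L^2$ give a constant $S$ such that, for large $n$,
$$\alpha\|\mathrm KY_n\|_2\le S+\varepsilon_nz_n,\qquad \varepsilon_n=Cd_{n-1}n^{-s}\to0.\tag{8}$$

*Mean of a step.* Every polynomial $Q$ of degree at most $\ell$ satisfies $\mathrm E\{\mathrm K(\Delta)Q(\Delta)\}=\nabla Q(0)$. Indeed, for a monomial, the $i$th component of the left side is a product of integrals (1). The $K_0$ factor vanishes unless the $i$th exponent is one. The other exponents are then less than $\ell$, so the product is one if they are all zero and vanishes otherwise.

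Taking $Q(t)=T_x(x+ht)$ and using (A.3), we get for all real $h$
$$\|\mathrm E\{\mathrm K(\Delta)f(x+h\Delta)\}-h\nabla f(x)\|\le M\overline K|h|^\gamma .$$
By (A.4), averaging over $\overline w_n$ turns $F$ into $f$, and $\xi_n$ drops out because $\mathrm E\,\mathrm K=0$. Use $h=h_n$ for (3), and half the difference of the cases $h=\pm h_n$ for (2). For both algorithms,
$$\|\mathrm E\{\mathrm KY_n\mid\mathcal F_{n-1}\}-h_n\nabla f(\widehat\theta_{n-1})\|\le M\overline Kh_n^\gamma.\tag{9}$$

*Induction.* For large $n$, projection does not increase the distance to $\theta^*$. Hence (9), (A.1), and $\mathrm E\|e\|\le u_{n-1}$ give
$$u_n^2\le\|e-a_n\mathrm KY_n\|_2^2\le(1-2\mu a_nh_n)u_{n-1}^2+2M\overline Ka_nh_n^\gamma u_{n-1}+a_n^2\|\mathrm KY_n\|_2^2 .$$
Here $\mu a_nh_n=c/n$, $M\overline Ka_nh_n^\gamma=bn^{-1-s}$, and $a_n^2=\alpha^2n^{-1-2s}$, with $c=\alpha\beta\mu$ and $b=\alpha\beta^\gamma M\overline K$. Multiply by $n^{1+2s}$, and use (8) and $(1+1/n)^{-2s}\ge1-2s/n$:
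$$(n-2s)z_{n+1}^2\le(n-2c)z_n^2+2bz_n+(S+\varepsilon_nz_n)^2.\tag{10}$$
Since $c>s$, we can choose $L,\delta>0$ with
$$2b/L+(S/L)^2+\delta<2(c-s).\tag{11}$$
Put $m=\max\{z_n,L\}$. For all large $n$, the right side of (10) is at most
$$m^2\big(n-2c+2b/L+(S/L+\varepsilon_n)^2\big)\le m^2(n-2s-\delta).$$
Therefore
$$z_{n+1}^2\le(1-\delta/n)\max\{z_n^2,L^2\},\tag{12}$$
and $z_n$ is bounded. ∎

**Proof of Remark 1.** By (12), once $z_n\le L$ at a large index, this remains true. Such an index exists because $\sum\delta/n=\infty$. So $\limsup z_n\le L$.

Next,
$$|Y_n-Y_n^*|\le C\big(h_n+(1+d_{n-1})\|e\|\big).$$
This follows from the gradient bound when $\|e\|\le1$ and from (7) when $\|e\|>1$. By (5), the right side tends to zero in $L^2$. Also $\|\mathrm KY_n^*\|_2^2=\widehat K\,\mathrm E(Y_n^*)^2$ by (A.4).

Thus the inequality in (8) holds for large $n$ with $\varepsilon_n=0$ and any $S>\alpha(\widehat KV)^{1/2}$. The number $z_*$ is the larger root of $2(c-s)z^2=2bz+\alpha^2\widehat KV$. Hence every $L>z_*$ satisfies (11) for suitable $S$ and $\delta$, which proves (6). ∎

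**Proof of Remarks 2 and 3.** For Remark 2, redefine $u_n=\|I_n(\widehat\theta_n-\theta^*)\|_2$. Since $I_n\le I_{n-1}$, we have $u_n\le\|I_{n-1}(e-a_n\mathrm KY_n)\|_2$ for large $n$. The factor $I_{n-1}$ is $\mathcal F_{n-1}$-measurable. Where it equals one, (7) holds with $D$ in place of $d_{n-1}$. So (8) holds for $I_{n-1}\mathrm KY_n$, and the induction is unchanged.

For Remark 3, the right side of (9) gains the term $Cn^{-1/2}=C\beta^{-\gamma}h_n^\gamma$. This only increases $b$. ∎

**Proof for Example 1.** The function $\varphi(x)=(1+x^2)^{q/2}$ is convex and has a bounded second derivative, so (A.2) holds. By (1), there is $\kappa>0$ with $p=\mathrm P\{\mathrm K(\Delta)\ge\kappa\}>0$.

Consider the event that $\mathrm K(\Delta_k)\ge\kappa$, $w_{2k}=-1$, and $w_{2k-1}=1$ for all $k\le n$. Its probability is $(p/4)^n$. On this event, with $x=\widehat\theta_{k-1}$,
$$-Y_k=\tfrac12\big(\varphi(x+h_k\Delta_k)+\varphi(x-h_k\Delta_k)\big)-h_k\Delta_kx\ge x^q-Cx\ge\tfrac12x^q,$$
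provided that $x$ exceeds a fixed constant. For large $\widehat\theta_0$, the estimates therefore increase and satisfy $\widehat\theta_k\ge\frac12\kappa a_k\widehat\theta_{k-1}^{\,q}$. Taking logarithms and summing gives
$$q^{-n}\ln\widehat\theta_n\ge\ln\widehat\theta_0-\sum_{k\ge1}q^{-k}\big|\ln(\kappa a_k/2)\big|.$$
The series converges, so the right side is at least one for large $\widehat\theta_0$. Then $\mathrm E\widehat\theta_n^{\,2}\ge(p/4)^n\exp(2q^n)\to\infty$. ∎

**Proof for Example 2.** Here $d_nn^{-1+1/(2\gamma)}=\mathcal O(n^{-1/2})$, so the condition of [6] holds. By (1) and the parities of $K_0$ and $K_1$,
$$\mathrm E\,\mathrm K=0,\qquad \mathrm E\{\mathrm K\Delta_n^{\mathrm T}\}=\mathrm{Id},\qquad \mathrm E\{\mathrm K\mathrm K^{\mathrm T}\}=(\widehat K/512)\,\mathrm{Id}.$$
For $n\ge2$, put $X_n=\widehat\theta_{n-1}/(Rn^s)$ and $t_n=\|X_n\|^2\in[0,1]$. When $v_n=0$, algorithm (3) gives $t_{n+1}=\min\{1,t_n+\eta_n\}$, where
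$$t_n+\eta_n=\Big(1+\frac1n\Big)^{-2s}\Big\|X_n-\mathrm K\Big(\frac{Rt_n}{2\sqrt n}+\frac{(X_n,\Delta_n)}n+\frac{\|\Delta_n\|^2}{2Rn^{3/2}}\Big)\Big\|^2 .$$
Write $\mathrm E_n$ for expectation given $\mathcal F_{n-1}$. Expanding the square, we obtain, uniformly in $\|X_n\|\le1$,
$$n\,\mathrm E_n\eta_n=8t_n^2-(2+2s)t_n+o(1),\qquad n\,\mathrm E_n\eta_n^2=t_n^3/16+o(1).$$
Since $2s<1$, there is an $N\ge2$, not depending on the noise, such that
$$\mathrm E_n\eta_n\ge\frac1{10n}\ge\mathrm E_n\eta_n^2\qquad\text{whenever }n>N,\ v_n=0,\ t_n\ge\tfrac12 .$$

Set $v_n=0$ for $n\ne N$. Choose the constant $v_N$ so large that $t_{N+1}=1$ with positive probability. This is possible because $\widehat\theta_{N-1}$ and $f(x_N)$ are bounded independently of $v_N$, and $\mathrm K\ne0$ with positive probability.

Let $\psi(t)=\max\{0,1-4(1-t)^2\}$. On $[\frac12,1]$ we have $\psi(t)=(2t-1)(3-2t)\ge2t-1$. Hence, for $n>N$ and $t_n\ge\frac12$,
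$$\mathrm E_n\psi(t_{n+1})\ge1-4\,\mathrm E_n(1-t_n-\eta_n)^2\ge\psi(t_n)-\frac{2(2t_n-1)}{5n}\ge\Big(1-\frac2{5n}\Big)\psi(t_n).$$
For $t_n<\frac12$, the inequality between the outer terms holds because $\psi(t_n)=0$. Since $\mathrm E\psi(t_{N+1})>0$, it follows that $\mathrm E\psi(t_n)\ge c_0n^{-2/5}$ for some $c_0>0$ and all $n>N$. Finally, $\psi(t)\le2t$ and $2s\ge\frac12$, so
$$\mathrm E\|\widehat\theta_{n-1}\|^2=R^2n^{2s}\,\mathrm Et_n\ge\tfrac12c_0R^2n^{1/10}\to\infty.\qquad∎$$
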